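# Stability of SGD without Regularization: Discrete Features and an Arithmetic Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang et al. [20] bound the stability of SGD on linear models independently of the number of iterations. They need a bound on $\mathbb E[1/(\xi_S+\mu)]$, where $\xi_S$ is the smallest nonzero eigenvalue of the empirical covariance and $\mu$ is a tiny regularization weight. We ask whether $\mu$ can be set to zero when the features take finitely many values. Existing bounds on the smallest singular value do not decide this, because they cannot go below the probability of exact singularity.

We show that the answer depends on the arithmetic of the feature values. Consider $n>d$ samples with $d$ i.i.d. coordinates. If the values are algebraic, we prove a tail bound for $\xi_S$ with no additive term. It bounds the inverse moments of $\xi_S$ up to order $(n-d)/\log n$, which is optimal for $n\ge(1+\delta)d$. In that range, unregularized SGD has on-average stability $O(d/n)$ at all times. If the values are transcendental, inverse moments of order $O(n/d)$ are already $e^{\Omega(d^2)}$. For sparse transcendental features, so is the supremum over time of the expected generalization gap of SGD on least squares.

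## 1 Introduction

Algorithmic stability bounds the generalization gap of stochastic gradient descent (SGD) by comparing runs on two samples that differ in one point. For convex losses and a constant step size, the bound of Hardt, Recht and Singer [6] grows linearly with the number of iterations $T$. A strongly convex regularizer stops this growth, but it biases the model.

Zhang et al. [20] observed that, for linear models, the data can do most of the regularizer's work. The relevant quantity is the *Rayleigh quotient* $\xi_S$, the least eigenvalue of the empirical covariance on the span of the sample. Their Theorem 3 gives a $T$-independent bound for bounded features when $\mathbb E[1/(\xi_S+\mu)]$ is bounded. Their Proposition 1 states this condition for Gaussian features with $n\ge2d$ and $\mu=\Omega(n^{-4})$.

Since $\xi_S$ ignores zero eigenvalues, $\mathbb E[1/\xi_S]$ is finite even for discrete features such as random signs. Whether it stays bounded as $n$ and $d$ grow proportionally is, to our knowledge, unknown.

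**Table 1.** Orders $q\ge1$ for which $(\mathbb E\,\xi_S^{-q})^{1/q}$ is bounded, when $Cd\le n\le e^d$. [M] marks results of Mourtada [14], [D] marks the determinant argument below, and * marks results proved here.

| Coordinates | Bounded density | Algebraic values | Transcendental values |
|---|---|---|---|
| Bounded for | $q\le cn$ [M] | $q\le \frac{cn}{d\log d}$ [D]; $\ q\le \frac{cn}{\log n}$ * | $q\le \frac{cn}{d\log^2d}$ for $\{0,\pm1,\pm\pi\}$ * |
| Unbounded for | $q\ge Cn$ [M] | $q\ge \frac{Cn}{\log n}$ * | $q\ge \frac{Cn}{d}$ * |

**Our results:** We give upper and lower bounds on the tail and the inverse moments of $\xi_S$, and transfer both to SGD. We group them by the type of the feature values.

### 1.1 Algebraic Features

With probability $e^{-\Theta(n)}$, a tall random sign matrix is rank deficient. The usual tail bounds therefore discard an event of about this size. On that event, integrality of determinants gives only $\xi_S\ge d^{-O(d)}/n$, and such values do occur [1]. Combining the two facts bounds $\mathbb E[1/\xi_S]$ only when $n\ge Cd\log d$.

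**Question 1:** For sign or integer features, does the condition of [20] hold with $\mu=0$ when $n$ is proportional to $d$?

**Result 1:** Yes, and it holds for all algebraic values. Already $n\ge d+C\log d$ gives $\mathbb E[1/\xi_S]=O(n^2/(n-d)^2)$, which is the Gaussian order. The same bound holds in $L^q$ up to $q=c(n-d)/\log n$ (Theorems 1 and 2).

**Result 2:** If $n/d$ is bounded away from $1$, unregularized SGD has on-average stability $O(\min\{1,d/n\})$ for every $T$ (Theorem 3). The known limit for the variance of ridgeless regression also holds in expectation (Corollary 2).

### 1.2 Transcendental Features

The high-probability bounds on $\xi_S$ are the same for all bounded distributions. One might therefore expect algebraicity to be an artifact of the proof.

**Question 2:** Do Results 1 and 2 hold for every finitely supported distribution?

**Result 3:** No. For transcendental values, the inverse moment of order $Cn/d$ is $e^{\Omega(d^2)}$. For a symmetric distribution and a fixed ratio $n/d>1$, all inverse moments stay bounded *if and only if* the values are algebraic up to scaling (Theorem 4 and Corollary 1).

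**Result 4:** For sparse transcendental features, the first inverse moment explodes, and so does the expected generalization gap of SGD (Theorem 5). For example, SGD is stable on signed counts in $\{0,\pm1,\pm2\}$ and on their signed square roots. It can be unstable after the transform $x\mapsto \operatorname{sign}(x)\log(1+|x|)$.

## 2 Related Works

Data-dependent stability of SGD was studied by Kuzborskij and Lampert [11]. Lei and Ying [12] replaced Lipschitz assumptions by the self-bounding property of smooth nonnegative losses, and we use this device. Other bounds for multi-pass SGD use a compact domain [8] or contractive updates [19]. The idea of drawing contraction from the Rayleigh quotient comes from [20]. The step size allowed there vanishes with $\mu$, so the case $\mu=0$ needs its own stability proof.

The closest result on inverse moments is due to Mourtada [14]. He controls them up to order $\Theta(n)$ under a small-ball condition at all scales, which excludes every discrete distribution. Zhu and Lu [21] obtain polynomial tails for the ridgeless risk under a density assumption. Hastie et al. [7] allow discrete entries, but their limits concern the risk conditional on the design.

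The standard estimate for rectangular matrices is that of Rudelson and Vershynin [16], extended to inhomogeneous entries in [4]. For square discrete matrices, the exponential term is now understood very precisely [10, 9, 5]. These estimates count exact singularity as failure, so they cannot fall below its probability. Our tail bound reaches $e^{-\Theta(nd)}$.

Our proofs borrow several classical ideas:

- maximal dissociated sets, as in inverse Littlewood–Offord theory [17];
- maximum-volume bases, also called barycentric spanners [2];
- the sample compression union bound [13];
- Liouville's inequality and Dirichlet's box principle;
- the encoding of a computation as a determinant [18].

## 3 Preliminaries

Let $\nu$ be a distribution with mean $0$, variance $1$ and finite support $\mathcal V\subset\mathbb R$. We call the elements of $\mathcal V$ *letters*, and we write concrete supports up to scaling. Let $p\ge p_2$ be the two largest weights of $\nu$, and let $p_{\min}$ be the smallest. The positive constants $C,c$ depend only on $\nu$ and may change from line to line. Further dependence is shown by subscripts.

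Let $n,d\ge2$. The sample $S$ consists of $n$ i.i.d. points $z_i=(x_i,y_i)$ with $x_i\sim\nu^{\otimes d}$. The law of $y_i$ given $x_i$ is arbitrary. Let $X$ be the $n\times d$ matrix with rows $x_i$, and let $X^+$ be its pseudoinverse. Put $R=\sqrt d\max_{a\in\mathcal V}|a|$.

**Definition 1 (Rayleigh quotient [20]).** Let $s(X)$ be the smallest *nonzero* singular value of $X$, with $s(0)=\infty$. Set
$$\xi_S=\frac{s(X)^2}{n}=\inf\Big\{\frac1n\sum_{i=1}^n(v^\top x_i)^2:\ v\in\operatorname{span}\{x_1,\dots,x_n\},\ \|v\|=1\Big\}.$$

**Definition 2.** The distribution $\nu$ is *algebraic* if all ratios of nonzero letters are algebraic numbers. It is *transcendental* if $(a''-a)/(a'-a)$ is transcendental for some distinct letters $a,a',a''$.

Our running example $\nu_{\rho,\theta}$, for $0<\rho\le1/2$ and $\theta>1$, has weight $1-\rho$ at $0$ and weight $\rho/4$ at each of $\pm1,\pm\theta$. It is algebraic or transcendental according as $\theta$ is.

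**Definition 3 (Linear model loss).** The loss is $f(w;z)=f_y(w^\top x)$, where
$$f_y\ge0,\qquad f_y(0)\le B,\qquad 0<\gamma\le f_y''\le\beta .$$
We write $f(w;S)$ for the empirical risk and $F(w)$ for the population risk.

SGD starts at $w_0=0$ and sets $w_{t+1}=w_t-\alpha\nabla f(w_t;z_{i_t})$. The indices $i_t$ are independent and uniform on $[n]$, and $0<\alpha\le1/(2\beta R^2)$. There is no regularizer and no projection. We write $\mathbb E_{\mathcal A}$ for expectation over the indices.

**Definition 4 (On-average stability).** Let $S'$ be $S$ with $z_1$ replaced by an independent copy $z_1'$. Let $w_t'$ be the run on $S'$ with the same indices. Define
$$\widehat\varepsilon_{\rm stab}(T)=\mathbb E[f(w_T';z_1)-f(w_T;z_1)].$$
By symmetry, this equals the expected generalization gap $\mathbb E[F(w_T)-f(w_T;S)]$.

**Known results.** We use the following facts.

**(F1)** [16, Theorem 1.1 and Proposition 2.3] Let $n\ge d$, and let $s_d(X)\le s(X)$ be the $d$-th singular value. Then $\mathbb E\|X\|^4\le Cn^2$, and for all $\epsilon>0$,
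$$\mathbb P\big[s_d(X)\le\epsilon(\sqrt n-\sqrt{d-1})\big]\le(C\epsilon)^{n-d+1}+e^{-cn}.$$

**(F2)** [1] There are invertible $k\times k$ matrices with entries in $\{0,1\}$ whose inverse has an entry of absolute value $k^{(1/2+o(1))k}$.

**(F3)** [15, Theorem 2] Let $0\ne P\in\mathbb Z[x]$ have degree at most $N$. Suppose its length, the sum of the absolute values of its coefficients, is at most $H$, where $H\ge3$. Then
$$|P(\pi)|\ge\exp\{-2\cdot10^6N(\log H+N\log N)(1+\log N)\}.$$

## 4 Main Results

We first treat algebraic features, and then show how the conclusions fail for transcendental ones. All proofs are in the appendix.

### 4.1 Algebraic Case

Arithmetic enters the upper bounds through one parameter. Consider the finite set
$$\Gamma=\Big\{\frac{a_1(a_2-a_3)}{a_4-a_5}:\ a_1,\dots,a_5\in\mathcal V,\ a_4\ne a_5\Big\}.$$
It is symmetric and contains $\mathcal V$. Call a number $\Lambda\ge\log d$ *admissible* if $|\det Y|\ge e^{-\Lambda r}$ for every invertible $r\times r$ matrix $Y$, $1\le r\le d$, whose entries are sums of at most $d$ elements of $\Gamma$.

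**Lemma 1 (Size of determinants).** If $\nu$ is algebraic, then $\Lambda=C\log d$ is admissible. If $\mathcal V=\{0,\pm1,\pm\pi\}$, then $\Lambda=Cd\log^2d$ is admissible.

The next lemma is the main step. It says that a set of probability more than $p^k$ is almost as well conditioned on its own span as a set in dimension $k$.

**Lemma 2 (Likely sets are thick).** Let $\Lambda$ be admissible and let $k\ge1$ be an integer. If $A\subseteq\mathcal V^d$ and $\nu^{\otimes d}(A)>p^k$, then every unit vector $v\in\operatorname{span}A$ satisfies
$$\max_{x\in A}|v^\top x|\ge e^{-C\Lambda k}.$$

Our lower bounds place an ill-conditioned block inside $X$.

**Lemma 3 (Planting).** Let $a\ne b$ be letters and let $k<d\le n$. Let $M$ be an invertible $k\times k$ matrix with $a+(b-a)M_{ij}\in\mathcal V$ for all $i,j$. Let $X^M$ be the $n\times d$ matrix with these letters in its top left block and $a$ elsewhere. Then
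$$s(X^M)\le|b-a|\,s(M),\qquad \mathbb P\big[s(X)\le|b-a|\,s(M)\big]\ge e^{-Ckn}.$$

**Theorem 1 (Tail bound with no additive term).** Let $m=n-d\ge1$ and let $\Lambda$ be admissible. For every integer $k\ge1$,
$$\mathbb P\big[s(X)\le e^{-C\Lambda k}\big]\le\Big(\frac{2en}{m}\,p^k\Big)^m.\tag{1}$$
For algebraic $\nu$, the threshold in (1) can be taken to be $d^{-Ck}$. Conversely, for every $\nu$ and $C\le k<d$,
$$\mathbb P\big[s(X)\le k^{-k/3}\big]\ge e^{-Ckn}.$$

**Remark 1.** Let $\nu$ be algebraic, fix $\delta>0$, and take $n\ge(1+\delta)d$ with $d$ large. The two bounds together give
$$\mathbb P[s(X)\le\epsilon]=\epsilon^{\Theta(n/\log d)}\qquad\text{for }\ \sqrt d\le\log(1/\epsilon)\le\tfrac14d\log d .$$
For Gaussian entries the exponent is $\Theta(n)$. In this range, discreteness costs a factor of order $\log d$ in the exponent.

**Theorem 2 (Inverse moments of the Rayleigh quotient).** Let $m=n-d\ge1$ and let $\Lambda$ be admissible. Then
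$$(\mathbb E\,\xi_S^{-q})^{1/q}\le C\,\frac{n^2}{m^2}\qquad\text{for }\ 1\le q\le\frac{cm}{\Lambda+\log n}.\tag{2}$$
For algebraic $\nu$, this covers $1\le q\le cm/\log n$. Conversely, for every $\nu$ and every $q\ge Cn/\log n$, we have $(\mathbb E\,\xi_S^{-q})^{1/q}\ge c\sqrt n$.

In particular, if $\nu$ is algebraic and $q\ge1$, $\delta>0$ are fixed, then
$$\mathbb E\,\xi_S^{-q}\le C_{q,\delta}\qquad\text{whenever }\ \max\{n,d\}\ge(1+\delta)\min\{n,d\}.\tag{3}$$
For $d>n$ this follows by applying the theorem to $X^\top$, since $\xi_S\ge s(X^\top)^2/d$. The finitely many pairs $(n,d)$ not covered by the theorem are absorbed into the constant.

We now turn to SGD. The Rayleigh quotient confines the iterates as a regularizer would.

**Lemma 4 (Dynamics of the norm).** For every sample $S$ and all $t\ge0$, $T\ge1$,
$$\mathbb E_{\mathcal A}\|w_t\|^2\le\frac{2B}{\gamma\xi_S},\qquad \frac1T\sum_{t<T}\mathbb E_{\mathcal A}f(w_t;S)\le2B.$$

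**Theorem 3 (Stability without regularization).** Let $\nu$ be algebraic and let $\max\{n,d\}\ge(1+\delta)\min\{n,d\}$. For every loss in Definition 3,
$$\sup_{T\ge0}\ \widehat\varepsilon_{\rm stab}(T)\le C_\delta\,\frac{B\beta^2}{\gamma^2}\,\min\Big\{1,\frac dn\Big\}.$$

### 4.2 Transcendental Case

With algebraic letters, an invertible $d\times d$ matrix has smallest singular value at least $e^{-O(d\log d)}$. One transcendental letter lowers this to $e^{-\Omega(d^2)}$. The reason is that $e^{\Omega(d^2)}$ integer polynomials take distinct values in an interval of length $e^{O(d)}$, and a matrix of order $d$ can compute the difference of any two of them.

For $W\in\{0,1\}^{h\times h}$, with rows $1\le i\le h$ and columns $0\le j<h$, put
$$\Phi(W)=\sum_{i,j}W_{ij}\,2^j(-\theta)^{h-i}.$$

**Lemma 5 (Encoding a difference).** Let $\theta$ be transcendental. Then $\Phi$ is injective. For $W\ne W'$ there is an invertible $4h\times4h$ matrix $M(W,W')$ over $\{0,1,\theta\}$ with
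$$s(M(W,W'))\le|\Phi(W)-\Phi(W')|.$$
It contains $W$ and $W'$ as disjoint blocks in fixed positions. Its other entries do not depend on $W,W'$, and at most $9h$ of them are nonzero.

Summing over many close pairs $(W,W')$ gives the following bound.

**Theorem 4 (Lower bound for transcendental features).** Let $\nu$ be transcendental. For $n\ge d\ge C$ and $q\ge1$,
$$\log\mathbb E\,\xi_S^{-q}\ \ge\ \frac{(2q+1)d^2}{16}\log\Big(1+p_2^{2/(2q+1)}\Big)-nd\log\frac1p-Cqd.\tag{4}$$
In particular:

1. If $q\ge Cn/d$, then $\mathbb E\,\xi_S^{-q}\ge e^{cqd^2}$.
2. Let $\kappa\ge1$ and $\nu=\nu_{\rho,\theta}$, with $\theta$ transcendental and $\rho\le10^{-4}\kappa^{-3}$. For all large $d$ and $d\le n\le\kappa d$, we have $\mathbb E\,\xi_S^{-1}\ge\exp(\rho^{2/3}d^2/100)$.

**Remark 2.** The order $n/d$ is optimal up to logarithms. For $\{0,\pm1,\pm\pi\}$ and $2d\le n\le e^d$, Lemma 1 and Theorem 2 bound the inverse moments for $1\le q\le cn/(d\log^2d)$.

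**Corollary 1 (Dichotomy).** Suppose that $\nu$ is symmetric, or has $0$ as a letter, or has rational weights. Fix $\kappa>1$ and let $n=\lceil\kappa d\rceil$. Then $\sup_d\mathbb E\,\xi_S^{-q}<\infty$ for every $q\ge1$ if and only if $\nu$ is algebraic.

The explosion is inherited by SGD itself.

**Theorem 5 (Instability without regularization).** Let $f_y(u)=\frac12(u-y)^2$, where $y$ is a uniform sign independent of $x$. For every $\nu$,
$$\sup_T\ \widehat\varepsilon_{\rm stab}(T)\ge\frac{\mathbb E\,\xi_S^{-1}}{2n}-\frac12 .$$
In the setting of Theorem 4(2), this is at least $\exp(\rho^{2/3}d^2/200)$ for all large $d$.

**Remark 3.** Take $n=2d$ and $\rho=10^{-5}$. As $d\to\infty$, the quantity $\sup_T\widehat\varepsilon_{\rm stab}(T)$ for $\nu_{\rho,\theta}$ stays bounded if and only if $\theta$ is algebraic. The examples in Result 4 are $\theta=2$, $\theta=\sqrt2$ and $\theta=\log3/\log2$. The last is transcendental by the Gelfond–Schneider theorem.

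The explosion comes from very rare samples and very long runs. By (F1), any $\mu\ge e^{-cn}$ makes $\mathbb E[1/(\xi_S+\mu)]$ bounded for $n\ge2d$, whatever the letters are. So the negligible regularizer of [20] is more than enough for this condition, but it cannot always be dropped.

**Example: Linear regression.** Suppose $y=Xw^*+\eta$, where the noise $\eta$ is independent of $X$, centered, and has covariance $\sigma^2I$. Given $X$, the variance of the minimum-norm estimator $X^+y$ is $\sigma^2\|X^+\|_F^2$. Let $n,d\to\infty$ with $\max\{n,d\}/\min\{n,d\}\to\kappa\in(1,\infty)$. By the Marchenko–Pastur and Bai–Yin theorems, $\|X^+\|_F^2\to1/(\kappa-1)$ in probability for every $\nu$ [3, 7]. In expectation, this limit is not universal.

**Corollary 2.** In this limit, $\mathbb E\|X^+\|_F^2\to1/(\kappa-1)$ if $\nu$ is algebraic. If $\nu=\nu_{\rho,\theta}$ with $\theta$ transcendental and $\rho<10^{-4}\kappa^{-3}$, then $\mathbb E\|X^+\|_F^2\to\infty$.

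## 5 Conclusion and Future Work

For algebraic features, the data can fully replace regularization in the stability analysis of SGD on linear models. For transcendental features this can fail, although the high-probability bounds are the same.

Three questions remain open:

- Are $\Omega(\log d)$ extra samples necessary in Result 1? Two suffice for a finite first inverse moment in the Gaussian case.
- What is the exact tail for the larger values of $\epsilon$ not covered by Remark 1?
- What happens for distributions in neither class of Definition 2, such as a centered Bernoulli variable with a transcendental parameter?

## Appendix

### Proof of Lemma 1

Let $Y$ be an invertible $r\times r$ matrix as in the definition of admissibility.

Suppose $\nu$ is algebraic. After clearing denominators, there are a real $\lambda>0$ and a number field $\mathbb K$ such that $\Gamma/\lambda$ consists of algebraic integers of $\mathbb K$. Then $\lambda^{-r}\det Y$ is a nonzero algebraic integer. Under each embedding of $\mathbb K$, its absolute value is at most $r!(Cd)^r\le d^{Cr}$. The product of these absolute values over all embeddings is at least $1$. Hence
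$$|\det Y|\ge\lambda^rd^{-Cr([\mathbb K:\mathbb Q]-1)},$$
which gives the first claim.

Now let $\mathcal V=\lambda\{0,\pm1,\pm\pi\}$. Let $D\in\mathbb Z[x]$ be the product of the nonzero differences of $0,\pm1,\pm x$. Every element of $\Gamma$ equals $\lambda P_0(\pi)/D(\pi)$, where $P_0$ belongs to a fixed finite set of integer polynomials. Thus $\det Y=(\lambda/D(\pi))^rP(\pi)$, where $P\ne0$ has degree at most $Cr$ and length at most $r!(Cd)^r\le d^{Cr}$. By (F3),
$$|\det Y|\ge\exp(-Cr^2\log^2d)\ge\exp(-Crd\log^2d).\qquad\square$$

### Proof of Lemma 2

*Step 1: few coordinates are determined by the others.* Call $J\subseteq[d]$ *determined* if no nonzero vector of $A-A$ is supported in $J$. The empty set is determined. If $J$ is determined, each assignment of the coordinates outside $J$ has at most one completion in $A$. So $\nu^{\otimes d}(A)\le p^{|J|}$, which forces $|J|<k$.

*Step 2: elimination.* Fix a maximal determined set $J$. For each $j\notin J$ there are distinct $x,x'\in A$ whose difference is supported in $J\cup\{j\}$. Since $J$ is determined, their $j$-th coordinates $x(j)$ and $x'(j)$ differ. Put
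$$u_j=\frac{x-x'}{x(j)-x'(j)} .$$
On the coordinates outside $J$, this vector equals the $j$-th unit vector. For any $x\in A$, define
$$\tilde x=x-\sum_{j\notin J}x(j)\,u_j.$$
Then $\tilde x$ is supported in $J$, and each of its entries in $J$ is a sum of at most $1+d-|J|\le d$ elements of $\Gamma$. The vectors $u_j$ and $\tilde x$ together span $\operatorname{span}A$.

Choose $r\le|J|$ of the vectors $\tilde x$ that form a basis of the span of all of them. Choose $J_0\subseteq J$ of size $r$ on which these vectors form an invertible matrix $Y$. Let $G$ be the matrix whose rows are the $u_j$ and the chosen $\tilde x$. Its restriction to the columns $J^c\cup J_0$ is the square matrix
$$G_0=\begin{pmatrix}I&U\\0&Y\end{pmatrix},$$
where empty blocks are omitted.

*Step 3: conditioning.* We have $\|U\|\le Cd$ and $\|Y\|\le Cd^2$. If $r\ge1$, admissibility and $\Lambda\ge\log d$ give
$$\|Y^{-1}\|\le\frac{\|Y\|^{r-1}}{|\det Y|}\le e^{C\Lambda k}.$$
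Block inversion gives $\|G_0^{-1}\|\le e^{C\Lambda k}$, and this also holds when $r=0$. Since $GG^\top\succeq G_0G_0^\top$ and $v$ is a unit vector in the row space of $G$, we get $\|Gv\|\ge e^{-C\Lambda k}$.

The matrix $G$ has at most $d$ rows. Each is a linear combination of elements of $A$ whose coefficients have total absolute value at most $Cd$. Therefore $\|Gv\|\le Cd^{3/2}\max_{x\in A}|v^\top x|$. Comparing the two bounds proves the lemma. $\square$

### Proof of Lemma 3

Take a unit vector $v_0$ with $\|Mv_0\|=s(M)$, and set $v=(v_0,-\mathbf 1^\top v_0,0,\dots,0)\in\mathbb R^d$. The coordinates of $v$ sum to zero, so $\|X^Mv\|=|b-a|\,s(M)$.

Suppose $X^Mw=0$. Row $k+1$ gives $a\,\mathbf 1^\top w=0$. The first $k$ rows and the invertibility of $M$ then show that the first $k$ coordinates of $w$ vanish. Hence $\operatorname{dist}(v,\ker X^M)\ge1$. The first claim follows, because $\|X^Mv\|\ge s(X^M)\operatorname{dist}(v,\ker X^M)$.

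Now consider the event that $X$ agrees with $X^M$ in its first $k+1$ columns, and that every later column lies outside the span of the columns before it. On this event $Xv=X^Mv$. Also, every vector in $\ker X$ vanishes after position $k+1$, so $\ker X\subseteq\ker X^M$. Thus $s(X)\le|b-a|\,s(M)$.

A random column lies in a fixed hyperplane with probability at most $p$. To see this, condition on all coordinates except one at which the normal vector is nonzero. Since $d\le n$, the event above has probability at least $p_{\min}^{(k+1)n}(1-p)^d\ge e^{-Ckn}$. $\square$

### Proof of Theorem 1

For $I\subseteq[n]$ with $1\le|I|\le d$, define
$$A_I=\mathcal V^d\cap\Big\{\sum_{i\in I}t_ix_i:\ |t_i|\le1\Big\}.$$
This set depends only on the rows indexed by $I$.

Let $\epsilon=e^{-C_1\Lambda k}$ and suppose $s(X)\le\epsilon$. Then $X$ has rank $r\ge1$, and some unit vector $v$ in its row space has $\|Xv\|\le\epsilon$. Choose $r$ rows, indexed by $I$, that span a parallelepiped of maximal $r$-dimensional volume.

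Write any row of $X$ as $\sum_{i\in I}t_ix_i$. Substituting it for $x_i$ multiplies the volume by $|t_i|$, so $|t_i|\le1$. Hence all rows lie in $A_I$, and $\operatorname{span}A_I$ is the row space of $X$. For every $x\in A_I$,
$$|v^\top x|\le\sum_{i\in I}|v^\top x_i|\le\sqrt d\,\epsilon .$$
If $C_1$ is large enough, Lemma 2 forces $\nu^{\otimes d}(A_I)\le p^k$.

Now fix $I$ and condition on its rows. The event that $\nu^{\otimes d}(A_I)\le p^k$ and all other rows lie in $A_I$ has probability at most $p^{k(n-|I|)}$. Put $\omega=enp^k/m$. A union bound, with $j=n-|I|\ge m$, gives
$$\mathbb P[s(X)\le\epsilon]\le\sum_{j=m}^{n}\binom njp^{kj}\le\sum_{j\ge m}\omega^j.$$
If $\omega\le1/2$, this is at most $2\omega^m\le(2\omega)^m$. If $\omega>1/2$, then (1) is trivial. The statement for algebraic $\nu$ follows from Lemma 1.

For the converse, apply Lemma 3 to the matrix $M$ from (F2). It satisfies $|b-a|\,s(M)\le k^{-k/3}$ for all large $k$. $\square$

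### Proof of Theorem 2

Put $Z=(m/n)^2\xi_S^{-1}=m^2/(n\,s(X)^2)$ and $L=\Lambda+\log n>1$. Suppose $1\le q\le c_*m/L$, where $c_*$ is a small constant to be chosen.

Since $\sqrt n-\sqrt{d-1}\ge m/(2\sqrt n)$, (F1) gives
$$\mathbb P[Z\ge u]\le(C/u)^{(m+1)/2}+e^{-c_0n}.\tag{5}$$
Let $C_1$ be the constant in (1), and define
$$u_k=e^{(2C_1+1)Lk},\qquad k_0=\Big\lceil\frac{2\log(2en/m)}{\log(1/p)}\Big\rceil .$$
Because $Z\le n/s(X)^2$, the event $Z\ge u_k$ implies $s(X)\le e^{-C_1\Lambda k}$. So Theorem 1 gives
$$\mathbb P[Z\ge u_k]\le p^{km/2}\qquad(k\ge k_0).\tag{6}$$
Using (5) below $u_{k_0}$ and (6) above it, we obtain
$$\mathbb EZ^q\le\int_0^\infty qu^{q-1}\min\{1,(C/u)^{(m+1)/2}\}\,du+u_{k_0}^qe^{-c_0n}+\sum_{k\ge k_0}u_{k+1}^q\,p^{km/2}.$$
For small $c_*$, the three terms are bounded as follows.

- We have $q\le(m+1)/4$, so the integral is at most $2C^q$.
- Since $m\log(2en/m)\le2n$, we have $mk_0\le Cn$. Hence $u_{k_0}^q\le e^{Cc_*n}\le e^{c_0n}$, and the second term is at most $1$.
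- We have $u_{k+1}^q\le e^{Cc_*mk}\le p^{-km/4}$, so the sum is at most $\sum_{k\ge1}p^{k/4}\le C$.

This proves (2). For algebraic $\nu$, Lemma 1 allows $L\le C\log n$.

For the converse, Lemma 3 with $M=(1)$ gives $\mathbb P[\xi_S\le C/n]\ge e^{-C_2n}$. Thus $(\mathbb E\,\xi_S^{-q})^{1/q}\ge cn\,e^{-C_2n/q}$. This is at least $c\sqrt n$ when $q\ge2C_2n/\log n$. $\square$

### Proof of Lemma 4

Nonnegativity and smoothness give $(f_y')^2\le2\beta f_y$. Strong convexity gives $uf_y'(u)\ge f_y(u)-B+\gamma u^2/2$. Let $(x,y)=z_{i_t}$ and $u=w_t^\top x$. Since $2\alpha\beta R^2\le1$,
$$\|w_{t+1}\|^2=\|w_t\|^2-2\alpha uf_y'(u)+\alpha^2f_y'(u)^2\|x\|^2\le\|w_t\|^2-\alpha\gamma u^2-\alpha f_y(u)+2\alpha B.$$
Taking expectations and summing over $t<T$ proves the second claim.

If $X=0$, then $w_t=0$ and the first claim is trivial. Otherwise, $w_t$ lies in the span of the sample, so the average of $u^2$ over $i_t$ is at least $\xi_S\|w_t\|^2$. Hence
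$$\mathbb E_{\mathcal A}\|w_{t+1}\|^2\le(1-\alpha\gamma\xi_S)\,\mathbb E_{\mathcal A}\|w_t\|^2+2\alpha B.$$
We have $\alpha\gamma\xi_S\le\alpha\beta R^2<1$, so the first claim follows by induction. $\square$

### Proof of Theorem 3

*Step 1: the risks are bounded.* Smoothness and $(f_y')^2\le2\beta f_y$ give $f_y(u)\le2B+\beta u^2$. Since the features have identity covariance,
$$F(w)\le2B+\beta\|w\|^2,\qquad f(w;S)\le2B+\beta\|X\|^2\|w\|^2/n.$$
By Lemma 4 and (3), for all $t$,
$$\mathbb EF(w_t)\le Q:=C_\delta B\beta/\gamma .$$
As $\widehat\varepsilon_{\rm stab}(T)\le\mathbb EF(w_T)$, this settles the case $n<4d$.

Assume from now on that $n\ge4d$. By Cauchy–Schwarz, (F1), and (3) with $q=2$, we have $\mathbb E[\|X\|^2/(n\xi_S)]\le C$. After enlarging $Q$, we therefore also have $\mathbb Ef(w_t;S)\le Q$ for all $t$.

*Step 2: ill-conditioned samples.* Let $\mathcal E$ be the event $\sum_{j\ge2}x_jx_j^\top\succeq c_1nI$. By (F1), we can choose $c_1\in(0,1)$ so that $\mathbb P[\mathcal E^c]\le2e^{-cn}$. The point $z_1$ is independent of the pair $(\mathcal E,w_T')$. By Lemma 4 and (3),
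$$\mathbb E[\mathbf 1_{\mathcal E^c}f(w_T';z_1)]=\mathbb E[\mathbf 1_{\mathcal E^c}F(w_T')]\le2B\,\mathbb P[\mathcal E^c]+\frac{2B\beta}{\gamma}\sqrt{\mathbb P[\mathcal E^c]\;\mathbb E\,\xi_{S'}^{-2}}\le\frac{CQ}{n}.\tag{7}$$

*Step 3: dynamics of the divergence.* Let $\Delta_t=w_t-w_t'$. We write $\Delta_{t+1}=P_t\Delta_t+g_t$ as follows.

- If $i_t\ne1$, then $g_t=0$ and $P_t=I-\alpha h_tx_{i_t}x_{i_t}^\top$. Here $h_t\in[\gamma,\beta]$ is the difference quotient of $f'_{y_{i_t}}$ between the two predictions, and $h_t=\gamma$ if they coincide.
- If $i_t=1$, then $P_t=I$ and $g_t=-\alpha\big(\nabla f(w_t;z_1)-\nabla f(w_t';z_1')\big)$.

It follows that
$$\Delta_T=\sum_{\tau<T}e_\tau,\qquad e_\tau=P_{T-1}\cdots P_{\tau+1}\,g_\tau .$$
Since $\alpha\beta R^2\le1$, every vector $v$ satisfies
$$\|P_tv\|^2\le\|v\|^2-\alpha\gamma\,\mathbf 1_{i_t\ne1}(x_{i_t}^\top v)^2.$$
On $\mathcal E$, the average of the right side over $i_t$ is at most $(1-\alpha\gamma c_1)\|v\|^2$. The vector $P_{t-1}\cdots P_{\tau+1}g_\tau$ is determined before $i_t$ is drawn. Iterating gives
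$$\mathbb E[\mathbf 1_{\mathcal E}\|e_\tau\|^2]\le(1-\alpha\gamma c_1)^{T-1-\tau}\,\mathbb E\|g_\tau\|^2\le(1-\alpha\gamma c_1)^{T-1-\tau}\,\frac{8\alpha^2\beta R^2Q}{n}.\tag{8}$$
The last step uses three facts: $i_\tau$ is independent of the data and the past, $\|\nabla f\|^2\le2\beta R^2f$, and $\mathbb Ef(w_\tau;z_1)=\mathbb Ef(w'_\tau;z'_1)=\mathbb Ef(w_\tau;S)$.

*Step 4: conclusion.* Relabeling the sample and the indices together preserves their law and the output of SGD. So $\mathbb E[\mathbf 1_{i_\tau=j}F(w_T')]$ does not depend on $j$, and
$$\mathbb E\big[\mathbf 1_{i_\tau=1}\|\nabla f(w_T';z_1)\|^2\big]\le2\beta R^2\,\mathbb E[\mathbf 1_{i_\tau=1}F(w_T')]\le\frac{2\beta R^2Q}{n}.\tag{9}$$
By convexity,
$$f(w_T';z_1)-f(w_T;z_1)\le\|\nabla f(w_T';z_1)\|\sum_{\tau<T}\|e_\tau\|.$$
The vector $e_\tau$ vanishes unless $i_\tau=1$. Applying Cauchy–Schwarz to each term, with (8) and (9), gives
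$$\mathbb E\big[\mathbf 1_{\mathcal E}\big(f(w_T';z_1)-f(w_T;z_1)\big)\big]\le\frac{4\alpha\beta R^2Q}{n}\sum_{j\ge0}(1-\alpha\gamma c_1)^{j/2}\le\frac{8\beta R^2Q}{c_1\gamma n}.$$
Adding (7), and using $f\ge0$ and $R^2\le Cd$, completes the proof. $\square$

### Proof of Lemma 5

The rows of $W$ are the binary expansions of the coefficients of an integer polynomial, and $\Phi(W)$ is the value of this polynomial at $-\theta$. Since $\theta$ is transcendental, $\Phi$ is injective.

Take $4h$ variables: $u_j,u_j',u_j''$ for $0\le j<h$, and $v_i$ for $1\le i\le h$. Set $v_0=0$. The rows of $M(W,W')$ are the following $4h$ linear forms:
$$\begin{aligned}
&u_j+u_j',\qquad u_j+u_j''&&(0\le j<h),\\
&u_{j+1}+u_j'+u_j''&&(0\le j<h-1),\\
&v_i+\theta v_{i-1}+\textstyle\sum_j\big(W_{ij}u_j+W'_{ij}u_j'\big)&&(1\le i\le h),\\
&v_h.
\end{aligned}$$
The claims about the entries can be read off from this list.

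For each value of $u_0$, exactly one vector annihilates the first $4h-1$ forms. It depends linearly on $u_0$ and satisfies
$$u_j=2^ju_0,\qquad u_j'=u_j''=-u_j,\qquad v_h=-u_0\big(\Phi(W)-\Phi(W')\big).$$
Since $\Phi(W)\ne\Phi(W')$, the last form vanishes only when $u_0=0$. So the matrix is invertible. The vector with $u_0=1$ has norm at least $1$, and its image has norm $|\Phi(W)-\Phi(W')|$. $\square$

### Proof of Theorem 4

Let $a\neq b$ be letters with weights $p$ and $p_2$. For some letter $a'$, the number $\theta=(a'-a)/(b-a)$ is transcendental. Otherwise all ratios of differences of letters would be algebraic. Put
$$h=\lfloor(d-1)/4\rfloor,\qquad N=h^2,\qquad t=p_2^{2/(2q+1)}\in[p_2,1].$$
Choose $\ell\in\{0,\dots,N\}$ to maximize $\binom N\ell t^\ell$, and let $K=\binom N\ell$. By the binomial theorem,
$$Kt^\ell\ge\frac{(1+t)^N}{N+1}.\tag{10}$$
For $d\ge C$ we have $Nt>1$. Hence $0<\ell<N$ and $K\ge2$.

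Consider the $K$ matrices $W$ with exactly $\ell$ ones. Their values $\Phi(W)$ are distinct and lie in $[-D,D]$, where $D=h2^h\max\{1,|\theta|\}^h\le e^{Cd}$. Sort these values. At least half of the $K-1$ consecutive gaps are at most $4D/(K-1)$. So there are at least $K/4$ pairs $(W,W')$ with
$$0<|\Phi(W)-\Phi(W')|\le8D/K.$$

For each such pair, plant $M=M(W,W')$ as in Lemma 3. This is possible because $4h<d\le n$. The resulting matrices $X^M$ are distinct, and Lemmas 3 and 5 give $s(X^M)\le CD/K$.

In each $X^M$, the ones of $W$ and $W'$ account for $2\ell$ entries equal to $b$. At most $9h$ further entries differ from $a$. Therefore
$$\mathbb P[X=X^M]\ge p^{nd}\,p_2^{2\ell}\,p_{\min}^{9h}.$$
Summing over the pairs gives
$$\mathbb E\,\xi_S^{-q}\ge\mathbb E\,s(X)^{-2q}\ge\frac K4\Big(\frac{K}{CD}\Big)^{2q}p^{nd}\,p_2^{2\ell}\,p_{\min}^{9h}\ge(Kt^\ell)^{2q+1}\,p^{nd}\,e^{-Cqd}.$$
Now (10) and $N\ge d^2/16-d/2$ give (4).

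For item 1, the first term of (4) is at least $\frac18qd^2\log(1+p_2)$. This is at least twice the sum of the two subtracted terms once $q\ge Cn/d$ and $d\ge C$.

For item 2, we have $p=1-\rho$, $p_2=\rho/4$ and $q=1$. The assumption $\rho\le10^{-4}\kappa^{-3}$ gives
$$\tfrac3{16}\log\big(1+(\rho/4)^{2/3}\big)\ge0.07\rho^{2/3},\qquad \kappa\log\tfrac1{1-\rho}\le1.01\,\kappa\rho\le0.05\rho^{2/3}.$$
So the right side of (4) is at least $0.02\rho^{2/3}d^2-Cd$, which proves the claim for large $d$. $\square$

### Proof of Corollary 1

Suppose $\nu$ is not transcendental, and fix letters $a\ne b$. Then all letters lie in $a+(b-a)\overline{\mathbb Q}$. Under each of the three hypotheses, $0$ is a convex combination of letters with rational coefficients. Hence $a\in(b-a)\overline{\mathbb Q}$, so all letters lie in $(b-a)\overline{\mathbb Q}$ and $\nu$ is algebraic.

Thus $\nu$ is either algebraic or transcendental. In the first case apply (3), and in the second apply Theorem 4(1). $\square$

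### Proof of Theorem 5

Here $\gamma=\beta=1$, $B=1/2$ and $F(w)=\frac12+\frac12\|w\|^2$. Write $y$ for the vector of labels. For a fixed sample, $\bar w_t=\mathbb E_{\mathcal A}w_t$ satisfies
$$\bar w_{t+1}=\bar w_t-\tfrac\alpha nX^\top(X\bar w_t-y),\qquad\bar w_0=0.$$
Since $\alpha\|X\|^2/n\le1/2$, we have $\bar w_t\to X^+y$. There are finitely many possible samples, so Jensen's inequality gives
$$\liminf_{T\to\infty}\mathbb EF(w_T)\ge\frac12+\frac12\mathbb E\|X^+y\|^2=\frac12+\frac12\mathbb E\|X^+\|_F^2\ge\frac12+\frac{\mathbb E\,\xi_S^{-1}}{2n}.$$
By Lemma 4, $\liminf_T\mathbb Ef(w_T;S)\le2B=1$. Subtracting along a subsequence that attains this lower limit proves the first claim. The second follows from Theorem 4(2). $\square$

### Proof of Corollary 2

For every $X$,
$$s(X)^{-2}\le\|X^+\|_F^2\le n\,s(X)^{-2}=\xi_S^{-1}.$$
If $\nu$ is algebraic, (3) shows that $\|X^+\|_F^2$ is bounded in $L^2$. It is therefore uniformly integrable, and its convergence in probability implies convergence of the mean.

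In the transcendental case, choose $\kappa'>\kappa$ with $\rho\le10^{-4}(\kappa')^{-3}$. Apply Theorem 4(2), with $\kappa'$, to whichever of $X$ and $X^\top$ has more rows than columns. This gives $\mathbb E\,s(X)^{-2}\to\infty$. $\square$
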